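# A Fourth-Root Law for Mergeable Per-Key Quantile Sketches with Categorical Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A per-key quantile sketch summarizes $N$ key-value pairs. For each key holding at least a $\theta$ fraction of the pairs, it estimates ranks to within an $\varepsilon$ fraction of that key's frequency. Guo et al. recently gave a mergeable sketch of size $\widetilde O(1/(\theta\varepsilon))$, which is near-optimal when all keys are frequent. Practical sketches save space by filtering out rare keys, but the filtering variant of Guo et al. is no longer mergeable.

We determine how much filtering is compatible with merging when keys are *categorical*: they can be stored and tested for equality, but there is no key order and no shared hash function. Let $\rho$ bound the effective fraction of the data, in which an item whose key has frequency $f$ counts as $\min\{1,f/(\theta\varepsilon N)\}$. Given $N$ and $\rho$, a single stream can be summarized in space $\widetilde O(\rho/(\theta\varepsilon))$. Under arbitrary merges, we prove that the space complexity at constant failure probability is
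$$\widetilde\Theta\!\left(\frac{\rho^{1/4}}{\theta\varepsilon}\right).$$
The lower bound assumes that $\varepsilon\le 1/20$ and that $\rho$ is at least a constant multiple of its smallest possible value. In the same model, mergeable frequency estimation with error a small constant times $\|f\|_2$ takes $\widetilde\Theta(N^{3/8})$ space, and for every fixed $p>1$, error $\|f\|_p/5$ requires polynomial space.

## 1 Introduction

Quantiles are the usual way to describe a distribution of latencies, sizes or prices. For one stream of values, the GK sketch [3] and the KLL sketch [2] estimate all of them in small space. Monitoring systems often need more: each value comes with a key, such as a flow or a user, and quantiles are wanted separately for every key that holds at least a $\theta$ fraction of the data. This is the **per-key quantile estimation** problem.

Two properties are sought in a per-key sketch. The first is **mergeability** [4]. Sketches built on different machines or files should combine, in any pattern, into a sketch with the same size and accuracy. The second is **filtering**. Many items belong to rare keys that nobody will query, and a sketch should spend little on them [6, 7, 8].

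Guo, Wang, Fan, Yang and Wang [1] brought both properties into one design. Their KLL-Polymer sketch treats keys as unordered identifiers, is mergeable, and stores $O\big(\frac1{\theta\varepsilon}\log^2\log\frac1\delta\big)$ items. Their lower bound uses an input on which every key is heavy, so it does not limit what filtering can save. They also give a filtering variant, KLL-Polymer-DC, which is more accurate in experiments. That variant is not mergeable, and its gain is not analyzed. *Must a sketch give up mergeability in order to filter, and if not, how much can it gain?*

We answer this question for sketches that access keys only through equality tests. Let $\rho\le1$ bound the effective fraction of the data (Definition 2). Up to factors polylogarithmic in $1/(\theta\varepsilon)$, and for constant failure probability, the results are as follows.

| Sketch | Space | Mergeable |
|---|---|---|
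| KLL-Polymer [1] | $1/(\theta\varepsilon)$ | Yes |
| Polymer-Sieve (Theorem 3) | $\rho^{1/4}/(\theta\varepsilon)$ | Yes |
| Lower bound (Theorem 4) | $\rho^{1/4}/(\theta\varepsilon)$ | Yes |
| Sample-and-hold baseline (Proposition 10) | $\rho/(\theta\varepsilon)$ | No |

The algorithms are given $N$ and $\rho$. The lower bound holds even then. It requires $\varepsilon\le1/20$ and $\rho\ge C\max\{\theta,1/(\theta\varepsilon N)\}$, which is the whole range of $\rho$ up to the constant $C$.

Thus a mergeable sketch can filter, but it obtains only the fourth root of the saving available on a single stream. For example, if $\rho=C\theta$ and $\varepsilon$ is a small constant, one stream needs $O(\log\frac1\theta)$ space, whereas merging needs $\widetilde\Theta(\theta^{-3/4})$.

The results also apply to frequency estimation. In this model, the $\ell_2$ guarantee costs a mergeable sketch $\widetilde\Theta(N^{3/8})$ space at small constant accuracy, compared with $O(\sqrt N)$ for Misra–Gries (Corollary 11). No $\ell_p$ guarantee with fixed $p>1$ is possible in space $N^{o(1)}$ (Theorem 12).

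Section 2 gives the definitions and reviews earlier work. Section 3 presents Polymer-Sieve, and Section 4 proves the matching lower bound. Section 5 treats single streams and $\ell_p$ guarantees. Section 6 concludes.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

**Definition 1.** *An input consists of $N$ items $(k,v)$. The frequency $f_k$ counts the items with key $k$, and $\mathrm{rank}(k,v)$ counts those whose value is at most $v$. A key is a **heavy hitter** if $f_k\ge\theta N$. **Per-key quantile estimation** asks, for each fixed heavy hitter $k$ and value $v$, for an estimate of $\mathrm{rank}(k,v)$ with error at most $\varepsilon f_k$, with probability at least $1-\delta$.*

Additive error $\Delta=\theta\varepsilon N$ suffices for this task. We assume $\Delta\ge1$ and write $W=N/\Delta$.

**Definition 2.** *The **effective size** of an input at scale $\Delta$ is*
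$$N_{\rm eff}(\Delta)=\sum_k f_k\min\{1,f_k/\Delta\}.$$
*The input is **$\rho$-sparse** if $N_{\rm eff}(\theta\varepsilon N)\le\rho N$.*

A $\rho$-sparse input with a heavy hitter has $\rho\ge\max\{\theta,1/\Delta\}$. We will use the inequalities $N_{\rm eff}(\Delta)\le\|f\|_2^2/\Delta$ and, for $c\ge1$, $N_{\rm eff}(\Delta/c)\le cN_{\rm eff}(\Delta)$.

**Definition 3.** *A **categorical mergeable sketch** of size $S$ runs on a binary merge tree whose leaves are the items. Its summary at a node consists of a list of at most $S$ distinct keys and an auxiliary record.*

- *A leaf stores its key, and its record may depend on its value.*
- *A merge sees the two records and learns which keys of the two lists are equal. It writes a new record and keeps at most $S$ of these keys.*
- *A query $(k,v)$ sees the root record and $v$, and learns which stored key, if any, equals $k$.*

*The error guarantee must hold for every tree chosen independently of the sketch's random bits.*

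This definition covers Misra–Gries [9], Space Saving [10], uniform sampling and KLL-Polymer. A hash table used within one merge only implements equality tests, so it is allowed. A hash function of the keys shared across merges is not allowed. This exclusion is our formalization of the categorical keys of [1], and it matters: Count Sketch [11] shares a hash function and is not subject to our lower bounds.

In the lower bounds, records have unlimited size, and all nodes know the tree and the parameters and share their random bits. Our algorithms use only comparisons on values, and $O(1)$ counters per unit of size.

### 2.2 Per-Key Quantile Sketches

SQUAD [5] combines Space Saving with sampling and uses $\widetilde O(\theta^{-1}\varepsilon^{-3/2})$ space. KLL-Polymer [1] lowers this to $\widetilde O(\theta^{-1}\varepsilon^{-1})$. HistSketch [6], SketchPolymer [7] and M4 [8] separate rare keys from frequent ones by hashing, and their accuracy depends on the data distribution. We know of no earlier mergeable categorical sketch with a proven saving from filtering rare keys.

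### 2.3 Heavy Hitters and Mergeability

Agarwal et al. [4] showed that Misra–Gries and Space Saving are mergeable, with error $O(N/S)$. Count Sketch [11] and BPTree [12] obtain the stronger $\ell_2$ guarantee by hashing. Deterministic algorithms need polynomial space for that guarantee [18].

On one stream, sampling can replace hashing. This line of work includes sample-and-hold [13], randomized admission [15], and the $\ell_2$ heavy hitters algorithm of Jayaram, Woodruff and Zhou [16]. These methods wait for a sampled key to return, which a merge tree can prevent.

Feldman et al. [17] compared streaming with merging in general. They proved a simulation theorem for symmetric functions, and separations for promise problems and for private randomness. Our lower bound uses moment matching, a method from distribution testing [19, 20].

### 2.4 The KLL-Polymer Sketch

We borrow the **compaction** of [1]. Given items of weight $2^h$, it groups them by key, sorts each group by value, and concatenates the groups. A fair coin selects the odd or the even positions. The selected items get weight $2^{h+1}$ and the others are deleted. The rank of $(k,v)$ is estimated by the total weight of stored items with key $k$ and value at most $v$.

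A **plain sketch** of even capacity $s$ has one level for each weight $2^h$. Whenever a level holds at least $s$ items, it compacts exactly $s$ of them. Plain sketches merge level by level. The following lemma is the standard analysis from [1, 2, 4].

**Lemma 1.** *Fix a query $(k,v)$.*

*(a) A compaction at weight $2^h$ keeps each item with probability $1/2$. It changes the estimate by an amount of mean zero and magnitude at most $2^h$. The change is zero if no compacted item has key $k$.*

*(b) Suppose a plain sketch receives, through insertions and merges, items with power-of-two weights totalling $X$. It stores $O(s\log 2X)$ items and has expected absolute error at most $2X/s$.*

*Proof.* The items counted by the query form one consecutive run, which gives (a). In (b), compactions preserve total weight. Level $h$ therefore compacts at most $X/(s2^h)$ times, and never if $2^h>X/s$. The errors are martingale differences, so the variance is at most $\sum_{2^h\le X/s}2^hX/s\le2(X/s)^2$. □

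## 3 Polymer-Sieve Algorithm

Polymer-Sieve looks for keys that occur twice in a random sample of a small part of the input. Such keys are then treated as frequent throughout a larger part, and all other keys of that larger part are dropped.

### 3.1 Data Structure and Operation

**Parameters:** We are given $N,\Delta,\rho$ with $\max\{1/W,1/\Delta\}\le\rho\le1$. We may assume that $\Delta$ is a power of two, by rounding it down and replacing $\rho$ with $\min\{1,2\rho\}$.

Let $R$ be the largest power of two with $R^4\le1/\rho$. Then $R^4\le\min\{W,\Delta\}$. For a large constant $C$, set
$$L=\lceil\log_2 2N\rceil,\qquad s=2\lceil CL^2W/R\rceil,\qquad 2^a=\Delta/R^2,\qquad 2^b=\Delta .$$

**Data Structure:** A summary has fewer than $s$ raw items, at most one *block* at each level $h<b$, and a plain sketch of capacity $s$, called the *main sketch*.

A level-$h$ block stands for exactly $s2^h$ input items. Either it is *retired* and stores nothing, or it has a buffer of at most $s$ items of weight $2^h$ and a list of at most $s$ *candidate* keys. Level-$a$ blocks are called *chunks*.

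Each input item is *marked* independently with probability $2^{-a}$. The key of a marked item is remembered until the item belongs to a chunk. A summary that has to remember more than $2s$ marks, or stands for more than $N$ items, aborts.

**Key Operation: Merge.** Pool the raw items, marks and blocks of the two summaries, and merge their main sketches. If there are at least $s$ raw items, $s$ of them form the buffer of a level-0 block. Then, as in binary addition, combine any two blocks of the same level into one block of the next level. A newly formed level-$h$ block is processed as follows.

1. If one of its halves is retired, discard the other half, retire the new block and stop. Otherwise, if $h\ge1$, compact the union of the two buffers.
2. If $h<a$, it has no candidates. If $h=a$, its candidates are the keys marked at least twice in it. If $h>a$, it inherits the candidates of both halves.
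3. Move each buffer item whose key is a candidate to the main sketch, with weight $2^h$.
4. If $h=b$, or if there are more than $s$ candidates, discard the buffer and the candidates and retire the block. Level-$b$ blocks are not kept.

Insertion is a merge with a one-item summary. Retired blocks below level $b$ still take part in the binary addition, so the merge tree alone determines which items each block stands for.

**Query:** Add the weights of all items with key $k$ and value at most $v$ among the raw items, the buffers and the main sketch.

### 3.2 A Running Example

Take the toy values $s=4$, $a=1$, $b=2$. Suppose a chunk has two marks on $k_1$ and has the buffer $(k_1,5),(k_2,9),(k_3,1),(k_4,7)$. Then $(k_1,5)$ moves to the main sketch with weight 2.

A second chunk has no repeated mark, and its buffer is $(k_1,8),(k_5,2),(k_6,3),(k_7,4)$. When the chunks combine, the seven remaining items are compacted. Say $k_1,k_3,k_5,k_7$ survive. The new block inherits $k_1$ as a candidate, so $(k_1,8)$ moves with weight 4. The other three items are discarded. Evidence from the first chunk has thus saved an item of the second.

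### 3.3 Space Complexity

For the analysis, define the candidates of every block of level at least $a$, retired or not, as the union of the candidates of its chunks.

**Lemma 2.** *Fix a key $k$, and let $\tau=10\ln(200N)\,\Delta/R$. With probability at least $0.99$, the key $k$ is a candidate of every block of level in $[a,b]$ in which it has more than $\tau$ items.*

*Proof.* Such a block has at most $R^2$ chunks. In each chunk, cut the items of $k$ into batches of size $2\Delta/R^3$. At most $2\Delta/R$ items are left over in total, so there are at least $4R^2\ln(200N)$ batches.

Each half of a batch contains a mark with probability at least $1-e^{-1/R}\ge1/(2R)$. Hence each batch independently contains two marks with probability at least $1/(4R^2)$. All batches fail with probability at most $1/(200N)$, and there are at most $2N$ blocks. □

**Theorem 3.** *Given $N,\Delta,\rho,\delta$ with $W=N/\Delta$ and $\max\{1/W,1/\Delta\}\le\rho\le1$, there is a categorical mergeable sketch of size*
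$$O\big(\rho^{1/4}\,W\log^3(2W)\log(2/\delta)\big)$$
*with the following guarantee. On every input with at most $N$ items and $N_{\rm eff}(\Delta)\le\rho N$, each fixed rank query has error at most $\Delta$ with probability at least $1-\delta$.*

*Proof.* We first obtain success probability $0.9$ with size $O(Ls)$.

*Size.* Each level moves weight at most $N$ to the main sketch, so the whole summary has size $O(Ls)$. Fewer than $s2^a$ items of a summary lie outside chunks. By the Chernoff bound, some summary aborts with probability at most $2Ne^{-s/3}\le0.01$.

Fix $(k,v)$. The error comes from block compactions, discarded buffers and the main sketch. Conditional on the marks, the weight of each item is a mean-one martingale until the item is moved or discarded. On the event of Lemma 2, therefore,

$$\text{after step 3, a buffer of level at least } a \text{ has expected weight at most } \tau \text{ on key } k. \tag{1}$$

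Indeed, this weight is zero if $k$ is a candidate.

*Block compactions.* There are at most $N/(s2^h)$ blocks at level $h$. The levels below $a$ contribute variance at most $\sum_{h<a}4^hN/(s2^h)\le2^aN/s$.

For $h\ge a$, Lemma 1(a) bounds the squared error of a compaction by $2^h$ times the weight of $k$ in the two buffers. By (1), the total variance is at most
$$(2^a+L\tau)N/s=O(\Delta^2/C).$$

*Discarded buffers.* At most $\rho W\le s/2$ keys have frequency at least $\Delta$. Call the other keys light, and let $Y$ count the pairs consisting of a chunk and one of its light candidates. Each such pair needs two marked items, so
$$\mathbb EY\le\frac{4^{-a}}2\sum_{f_{k'}<\Delta}f_{k'}^2\le\frac{R^4}{2\Delta^2}\,\Delta\rho N\le\frac W2 .$$

Call a block crowded if it has more than $s$ candidates. Each level has at most $2Y/s$ crowded blocks. A block below level $b$ is retired exactly when it is crowded. So every discarded buffer belongs to a level-$b$ block, a crowded block, or the partner of a crowded block.

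There are thus at most $(W+4LY)/s$ discarded buffers. By (1), their expected weight on $k$, restricted to the event of Lemma 2, is at most $3L\tau W/s=O(\Delta/C)$.

*Main sketch.* Only keys with a mark reach the main sketch. The weight $X$ it receives therefore satisfies
$$\mathbb EX\le\sum_{k'}f_{k'}\min\{1,f_{k'}R^2/\Delta\}\le R^2\rho N\le N/R^2 .$$
By Lemma 1(b), its expected error is $O(\Delta/C)$.

For large $C$, Markov's and Chebyshev's inequalities now give error at most $\Delta$ with probability $0.9$.

*Removing the dependence on $N$.* If $N>CW^2$, first keep each item with probability $\sigma=CW^2/N$, and divide estimates by $\sigma$. This adds variance at most $N/\sigma=\Delta^2/C$. Put $\Delta'=\sigma\Delta/2=CW/2$. The sample has expected effective size at scale $\Delta'$ at most
$$\sum_k\min\Big\{\sigma f_k,\frac{\sigma^2f_k^2+\sigma f_k}{\Delta'}\Big\}\le2\sigma\rho N+\frac{\sigma N}{\Delta'}\le3\sigma\rho N .$$
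Run the sketch on the sample with parameters $100\sigma N$, $\Delta'$ and $\min\{1,3\rho\}$. Its hypotheses hold with probability at least $0.98$, and now $L=O(\log2W)$. Finally, take the median of $O(\log(2/\delta))$ independent copies. □

Taking $\Delta=\theta\varepsilon N$ solves per-key quantile estimation on $\rho$-sparse inputs in space $\widetilde O(\rho^{1/4}/(\theta\varepsilon))$.

## 4 Space Lower Bound

**Theorem 4.** *There is a constant $C$ such that the following holds whenever $\varepsilon\le1/20$ and $C\max\{\theta,1/(\theta\varepsilon N)\}\le\rho\le1$. Every categorical mergeable sketch that solves per-key quantile estimation with $\delta\le1/3$ on all $\rho$-sparse inputs of $N$ items has size*
$$\Omega\!\left(\frac{\rho^{1/4}}{\theta\varepsilon\,\log^{4}(2/\rho)}\right).$$

The exponent has an informal explanation. Suppose each small site can keep only a $1/R$ fraction of its keys. Background keys that repeat at every distance prevent the sketch from recognizing a frequent key until about $R^3$ sites have been merged. Such a region outputs an isolated occurrence of the key with probability about $1/R$. So about $R^4$ sites are needed before isolated occurrences can measure its frequency.

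The sketch does see many collisions of the key before that point. The main task is to prove that these reveal only the second and higher moments of its local density, which we can match between two distributions.

### 4.1 The Hard Instance

Let $R$ be a large power of two. In Sections 4.1–4.4, $o(1)$ refers to $R\to\infty$, and all implied constants are absolute. Let $L=4\log_2R$, and let $m=2^H$ be the largest power of two not exceeding $R^3/L^4$. For integers $S\ge L^2R^2$ and $w\ge1$, put
$$n=RS,\qquad \eta=\frac1{24L^2},\qquad G=Rm\eta=\Theta(R^4/L^6).$$

The next lemma is a Chebyshev construction of the kind used in [20].

**Lemma 5.** *There are distributions $\mu_0,\mu_1$ on $[0,1/2]$ whose moments of orders $2,\dots,L$ agree, and whose means are at most $2\eta$ and differ by $\eta$.*

*Proof.* Let $T$ be the degree-$L$ Chebyshev polynomial rescaled to $[3\eta,1/2]$, with extremal points $z_0,\dots,z_L$. Lagrange interpolation gives numbers $a_i$ such that $g(0)=\sum_ia_ig(z_i)$ whenever $\deg g\le L$.

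Both $a_i$ and $T(z_i)=\pm1$ alternate in sign, so $\sum_i|a_i|=|T(0)|$. The rescaling sends $0$ to a point of modulus at most $1+L^{-2}$. Hence $|T(0)|\le\cosh\sqrt2<3$.

Put mass $\eta|a_i|/z_i$ at $z_i$, in $\mu_1$ if $a_i>0$ and in $\mu_0$ otherwise. These masses total at most 1. Complete both distributions with mass at zero. For $t\ge1$, the $t$-th moments differ by $\eta\sum_ia_iz_i^{t-1}$. This equals $\eta$ for $t=1$ and zero for $2\le t\le L$. The two means sum to at most $3\eta$. □

**Regions.** The input distribution $\mathcal D_i$, for $i\in\{0,1\}$, consists of $R$ independent *regions*. They share one key, the *target*, and no other. Each region draws a density $d\sim\mu_i$ and is a perfect binary tree of $m$ *sites*. All values are zero.

**Sites.** A site has $n$ keys with $w$ items each, in a fixed arrangement, and one key with no items. Independently at each site, the target is a uniformly random nonempty key with probability $d$, and is the empty key otherwise. The other $n_0=n$ keys are *background* keys.

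**Gluing.** A node at height $h$ above the sites has one target and $n_h$ background keys. At the parent of two such nodes, identify the two targets. Also draw a uniformly random matching with $u_h=\lceil n_h/L\rceil$ edges between the two sets of background keys, and identify matched keys.

Thus $n_{h+1}=2n_h-u_h$. Since $u_h\le2n_h/L$ and $H<L$,
$$2^hn/4\le n_h\le2^hn. \tag{2}$$
The input has $N_0=Rmnw$ items. The merge order within a site and among regions is fixed arbitrarily.

**Lemma 6.** *The expected sum of squared background frequencies is at most $9wN_0$. The expected target frequencies under $\mathcal D_0$ and $\mathcal D_1$ are at most $2wG$ and differ by $wG$. Under either distribution, the target frequency is within $wG/10$ of its mean with probability $1-o(1)$.*

*Proof.* Let $w^2X_h$ be the expected sum of squared background frequencies at height $h$, given $d$. A given pair of keys is matched with probability $u_h/n_h^2\le2/(Ln_h)$. By (2),
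$$X_{h+1}\le2X_h+\frac{4(2^hn)^2}{Ln_h}\le2X_h+\frac{16\cdot2^hn}{L}.$$
Since $X_0\le n$, we get $X_H\le(1+8H/L)mn\le9mn$.

The statement about the means follows from Lemma 5. A region contributes between $0$ and $wm$ target items. The variance of the target frequency is therefore at most $2Rw^2m^2\eta=o((wG)^2)$, and Chebyshev's inequality applies. □

### 4.2 What One Merge Reveals

Fix the random bits of a sketch of size $S$. We may assume that every site and every higher node stores exactly $S$ keys, since extra keys can be ignored. Number their slots $1,\dots,S$. The *target position* at a node is the slot of the target, or $0$ if it is not stored.

All sites have the same equality pattern. Hence each slot of a site holds the target with probability $d/n$.

A merge inside a region observes a partial matching $M$ between the two lists of slots. We call its edges *collisions*. Given everything below the merge, the law of $M$ depends only on the height $h$ of the children and their target positions $i,j$. Denote this law by $K_{ij}$, and set
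$$\kappa_{ij}(M)=\frac{K_{ij}(M)}{K_{00}(M)},\qquad c_h=\frac{100S^2}{Ln\min\{2^h,R\}}\ge100L .$$

**Lemma 7.** *Under every $K_{ij}$ we have $\mathbb P(|M|>c_h)\le R^{-4}$. Every $K_{ij}$ is supported on the support of $K_{00}$. For $i,j\ge1$:*

*(a) $\kappa_{ij}(M)\le2Ln_h$, and $\kappa_{ij}(M)=0$ unless $(i,j)\in M$.*

*(b) $\kappa_{i0}(M)=0$ if slot $i$ collides, and otherwise $1\le\kappa_{i0}(M)\le1+2S/n_h$. The symmetric statement holds for $\kappa_{0j}$.*

*Proof.* Any $t\le S$ specified disjoint background edges are all present with probability $(u_h)_t/(n_h)_t^2\le(4/(Ln_h))^t$, where $(\cdot)_t$ is a falling factorial. The event $|M|>c_h$ requires at least $t=\lfloor c_h\rfloor$ background collisions. By (2), its probability is at most
$$\Big(\frac{4eS^2}{Ln_ht}\Big)^t\le2^{-t}\le R^{-4}.$$

Now draw a uniform matching with $u_h+1$ edges between all $n_h+1$ keys on each side. Our gluing is this matching conditioned to join the two targets. Let $p_{ij}$ be the probability of the edge $(i,j)$ given the pattern $M$, where index $0$ means a fixed unstored key. By Bayes' rule, $\kappa_{ij}=p_{ij}/p_{00}$.

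At most $2S\le u_h/2$ edges touch a stored key. By symmetry among the unstored keys, $p_{00}\ge u_h/(2n_h^2)\ge1/(2Ln_h)$. This proves the support claim and (a).

For (b), a colliding slot has no other partner. Suppose $i$ does not collide, and let $e,e'$ be the fixed unstored keys on the left and right. Among matchings with pattern $M$, exchanging $i$ and $e$ is a bijection between

- those that contain $(e,e')$, and
- those that contain $(i,e')$ and do not join $e$ to a stored key.

At most $S$ of the $n_h+1-S$ unstored left keys are joined to stored keys. Hence $1-S/(n_h+1-S)\le p_{00}/p_{i0}\le1$, which gives (b). □

From now on, condition each $K_{ij}$ on $|M|\le c_h$, keeping the same notation. There are fewer than $Rm$ merges between sites and region roots, so the joint law of patterns and target positions changes by $o(1)$ in total variation. The zeros in Lemma 7 are unaffected. The nonzero ratios, for $i,j\ge1$, now satisfy
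$$\kappa_{ij}\le3Ln_h,\qquad |\kappa_{i0}-1|,\ |\kappa_{0j}-1|=O\big(1/(R2^h)\big). \tag{3}$$

### 4.3 Tracking the Target

A slot is *single* if its key has reached it from a site without any collision. At a merge of height-$h$ nodes, a pair of positions $(i,j)$ is *quiet* in two cases:

- $i=0$ or $j=0$;
- $2^h\le R$ and both slots are single.

Every other pair is *loud*. A node is *open* if it has an open child or its children's target positions form a loud pair. All other nodes, including the sites, are *closed*.

The **transcript** of a region lists, for each merge, the pattern $M$ and whether the node is open. At an open node it also lists both children's target positions. It ends with the target position at the root of the region. Since regions share only the target, their transcripts determine the rest of the execution and the answer to any query on the target.

Let $x=(x_0,\dots,x_S)$ be the law of a node's target position, given $d$ and the merge entries of the transcript in its subtree. At a site, $x_i=d/n$ for $i\ge1$. At an open node, $x$ is a unit vector.

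Consider a merge whose children have vectors $x$ and $y$. The two subtrees are independent given $d$, so an open outcome $(M,i,j)$ has probability $x_iy_jK_{ij}(M)$. If both children are closed, define
$$r=\sum_{(i,j)\text{ loud}}x_iy_j,\qquad Z(M)=\sum_{(i,j)\text{ quiet}}x_iy_j\kappa_{ij}(M).$$
The closed outcome $M$ has probability $Z(M)K_{00}(M)$, and these probabilities sum to $1-r$.

After a closed outcome, Bayes' rule gives a retained slot the entry
$$\frac{x_iy_0\kappa_{i0}}{Z},\qquad \frac{x_0y_j\kappa_{0j}}{Z},\qquad \frac{x_iy_j\kappa_{ij}}{Z},\qquad\text{or}\qquad0. \tag{4}$$
The four cases are a non-colliding left slot $i$, a non-colliding right slot $j$, a quiet collision $(i,j)$, and a loud collision. Entry $0$ is one minus the sum of the others.

These formulas define rational functions of $d$. We now allow $d$ to be complex.

**Lemma 8.** *For large $R$, these functions have no poles in $|d|\le1$. Throughout this disc, every closed node satisfies*
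$$|x_i|\le3/n\ \text{ for single slots},\qquad \|x\|_1\le1+1/L,$$
*and every merge of two closed height-$h$ nodes satisfies*
$$\sum_{\text{loud}}|x_iy_j|=O(L2^h/R^3),\qquad |Z(M)-(1-r)|=O(R^{-2}). \tag{5}$$

*Proof.* Call a slot a *$g$-double* if it arose from a quiet collision between height-$g$ nodes and has not collided since. By (4), only single and double slots of a closed node have nonzero entries.

Let $\zeta_h=(1+1/L)^h<3$. We prove by induction that, at height $h$,
$$|x_i|\le\zeta_h/n\ \text{ for singles},\qquad |x_i|\le54\,\zeta_hL2^g/n\ \text{ for $g$-doubles}. \tag{6}$$
This holds at the sites. Assume it at height $h$.

The singles have total modulus at most $3/R$. The number of $g$-doubles is at most $\min\{S,2^{h-g}c_g\}$, and they exist only if $2^g\le R$. The total modulus of the doubles is therefore at most
$$\pi_h=O\Big(\sum_{g\ge0}\min\Big\{\frac{L2^g}{R},\frac{2^{h-g}}{R^2}\Big\}\Big)=O\Big(\min\Big\{\sqrt{\frac{L2^h}{R^3}},\ \frac{2^h}{R^2}\Big\}\Big). \tag{7}$$
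Since $2^h\le R^3/L^4$, we have $\sum_{i\ge1}|x_i|=O(L^{-3/2})$. This gives the bound on $\|x\|_1$.

A loud pair with nonzero weight either involves a double or has $2^h>R$. The loud pairs thus have total modulus
$$O\big(\pi_h^2+\pi_h/R+\mathbb I_{2^h>R}/R^2\big)=O(L2^h/R^3).$$

Next, $Z-(1-r)=\sum_{\text{quiet}}x_iy_j(\kappa_{ij}-1)$. The term $(0,0)$ vanishes. The terms $(0,j)$ behave like the terms $(i,0)$, so three groups remain.

- Terms $(i,0)$ with $i$ not colliding contribute $O\big((1/R+2^h/R^2)/(R2^h)\big)=O(R^{-2})$, by (3) and (7).
- Terms $(i,0)$ with $i$ colliding number at most $c_h$. Each is $O(L\min\{2^h,R\}/n)$, so together they contribute $O(S^2/n^2)=O(R^{-2})$.
- Pairs of singles occur only if $2^h\le R$. They contribute at most $9/R^2+c_h(9/n^2)\,3Ln_h=O(R^{-2})$.

This proves (5). In particular $|Z-1|=O(L^{-3})$, so (4) introduces no pole.

Each non-colliding entry is multiplied in (4) by a factor of modulus $1+O(L^{-3/2})\le1+1/L$. A new double has modulus at most $2(9/n^2)\,3Ln_h\le54L2^h/n$. Hence (6) holds at height $h+1$. □

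### 4.4 Indistinguishability

**Proposition 9.** *The joint laws of the $R$ transcripts under $\mathcal D_0$ and $\mathcal D_1$ are at total variation distance $o(1)$.*

*Proof.* Let $P_d$ be the law of one transcript. Define $Q_d$ by the same product of step probabilities, with one change: a closed outcome has weight $(1-r)K_{00}(M)$ in place of $Z(M)K_{00}(M)$. The vectors $x$ are still given by (4).

For real $d\in[0,1/2]$, $Q_d$ is a probability distribution. By Lemma 8, it is a vector-valued analytic function on the closed unit disc.

*Step 1: $Q_d$ is close to $P_d$.* For real $d$, the $\chi^2$-divergence between the two laws of a modified step is
$$\sum_MK_{00}(M)\frac{(Z(M)-(1-r))^2}{1-r}=O(R^{-4}).$$
Relative entropy is at most $\chi^2$. For any fixed densities, the chain rule therefore bounds the relative entropy over all regions by $O(Rm/R^4)=o(1)$. By Pinsker's inequality and averaging over the densities, we may replace $P$ by $Q$.

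*Step 2: $\|Q_d\|_1\le2$ on the unit disc.* Let $A_h$ and $B_h$ be the largest total moduli, over height-$h$ nodes, of the subtree transcripts that leave the node closed and open, respectively. Then $A_0=1$ and $B_0=0$. Writing $r_h=O(L2^h/R^3)$ for the first bound in (5),
$$A_{h+1}\le(1+r_h)A_h^2,\qquad B_{h+1}\le r_hA_h^2+2(1+1/L)A_hB_h+B_h^2 .$$
Put $\Phi_h=A_h+(1+1/L)^{H-h}B_h$. Then $\Phi_{h+1}\le(1+4r_h)\Phi_h^2$, and so
$$\ln\Phi_H\le\sum_{h<H}2^{H-h-1}\cdot4r_h=O(L^2m/R^3)=o(1).$$
Appending the root position multiplies the norm by at most $1+1/L$.

*Step 3: the linear term is small.* Write $Q_d=\sum_{t\ge0}q_td^t$. Cauchy's estimate and Step 2 give $\|q_t\|_1\le2$.

At closed nodes, every $x_i$ with $i\ge1$ vanishes at $d=0$. So $r$ vanishes there to second order. The same is true of the weight of any transcript with an open node, because a lowest open node contributes a factor $x_iy_j$ with $i,j\ge1$.

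An entirely closed transcript with root position $i$ has weight
$$(1+O(d^2))\,x_i(d)\prod_{\text{merges}}K_{00}(M),$$
where $x$ is the root vector. Double entries vanish to second order. Single entries have $|x_i'(0)|\le3/n$, again by Cauchy's estimate. Since the entries sum to one, $\sum_{i\ge0}|x_i'(0)|\le6/R$. The products of the $K_{00}$ sum to one over the patterns, so $\|q_1\|_1\le6/R$.

*Step 4: match the moments.* By Lemma 5,
$$\big\|\mathbb E_{\mu_1}Q_d-\mathbb E_{\mu_0}Q_d\big\|_1\le\frac{6\eta}R+\sum_{t>L}2\cdot2^{-t}=\frac{6\eta}{R}+\frac2{R^4}.$$
Summing over the $R$ independent regions gives $6\eta+2R^{-3}=o(1)$. □

### 4.5 Proof of Theorem 4

Let $\Delta=\theta\varepsilon N$, let $C_1$ be a large constant, and take $C$ large compared with $C_1$. Doubling $R$ multiplies $G$ by at most 16. We can therefore choose a large $R$ with
$$C_1/\rho\le G\le16C_1/\rho .$$
Then $L=\Theta(\log(2/\rho))$ and $R=\Theta(\rho^{-1/4}L^{3/2})$.

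Put $w=\lceil20\Delta/G\rceil$. Since $\rho\ge C/\Delta$, we have $20\Delta\le wG\le40\Delta$. Set
$$S=\Big\lfloor\frac N{2R^2mw}\Big\rfloor=\Theta\Big(\frac{W}{RL^2}\Big)=\Theta\Big(\frac{\rho^{1/4}W}{L^{7/2}}\Big).$$
Then $N_0\le N/2$. Also $W\ge C/\rho\ge G$, which gives $S\ge L^2R^2$.

Draw an input from $\mathcal D_0$ or $\mathcal D_1$. Outside the regions, add $\lceil\theta N\rceil$ target items of value 1, and pad to $N$ items with fresh distinct keys. The target is now a heavy hitter, and $\mathrm{rank}(\text{target},0)$ is its frequency inside the regions.

By Lemma 6 and Markov's inequality, with probability at least $0.98$ this rank is within $wG/10$ of its mean, and
$$N_{\rm eff}(\Delta)\le(2\theta N+3wG)+\frac{450\,wN}{\Delta}+\frac N\Delta\le\rho N .$$
On this event the permitted error is at most $2\Delta+3\varepsilon wG\le wG/4$.

The two means differ by $wG$. So comparing the answer of a correct sketch with their midpoint identifies the distribution with probability at least $0.98\cdot\frac23>0.65$.

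For a sketch of size at most $S$ with fixed random bits, the answer is a function of the transcripts. Proposition 9 bounds the probability of identifying the distribution by $\frac12+o(1)$, and this remains true after averaging over the random bits. The size must therefore exceed $S$. □

## 5 Analysis and Discussion

### 5.1 A Single Stream

To show that merging is the cause of the fourth root, we record a streaming baseline. It combines sample-and-hold [13] with an eviction rule in the style of Lossy Counting [14], and is close in spirit to [16].

**Proposition 10.** *On a single stream, the guarantee of Theorem 3 can be met with equality tests on keys and size $O(\rho W\log(2W)\log(2/\delta))$.*

*Proof.* Let $s=2\lceil\rho W\rceil$. Mark each item with probability $1/\Delta$. A marked item admits its key to a table if the key is absent. Items whose key is in the table *pass* to a plain sketch of capacity $s$. Evict a key when it owns less than a $1/(s+1)$ fraction of the items passed since its admission, counting the admitting item.

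For each $x$, at most $2(s+1)$ keys in the table were admitted between $x$ and $2x$ passed items ago. The size is thus $O(s\log 2N)$.

Call an item eligible if it comes at or after the first mark of its key. Only eligible items pass, and their number $Y$ satisfies $\mathbb EY\le\rho N$.

Fix $k$ and the marks of all other keys. Call an occurrence of $k$ bad if some interval starting there contains more than $s$ times as many eligible items of other keys as items of $k$. Covering the bad occurrences greedily by disjoint such intervals shows that there are at most $Y/s$ of them.

Once an occurrence that is not bad is marked, $k$ is never evicted. Hence at most $2\Delta$ items of $k$ are lost in expectation. By Lemma 1(b), the total expected error is $O(\Delta)$.

Now divide $\Delta$ by a constant; if the result is below 1, then $\rho W=\Omega(N)$ and we store the whole input. Subsampling and the median step from Theorem 3 finish the proof. □

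### 5.2 The $\ell_2$ Guarantee

**Corollary 11.** *Let $N$ be known, and let $C/\sqrt N\le\beta\le1/C$ for a large constant $C$. Consider estimating each fixed frequency to within $\beta\|f\|_2$ with probability $2/3$. Up to factors polylogarithmic in $N$, the optimal size of a categorical mergeable sketch for this task is $N^{3/8}\beta^{-5/4}$.*

*Proof.* For the upper bound, let $\beta'=\beta/4$. For each guess $\Delta=2^j\beta'\sqrt N\le N$ with $j\ge0$, run Theorem 3 with $\rho=\min\{1,\Delta/(\beta'^2N)\}$ and failure probability $1/N$. Each copy has size $\widetilde O(\beta^{-1/2}(N/\Delta)^{3/4})$, which is within the claimed bound.

Every guess $\Delta\ge\beta'\|f\|_2$ satisfies the sparsity hypothesis. Since $\|f\|_2\ge\sqrt N$, the least such guess is at most $2\beta'\|f\|_2$. As in Lepski's method, intersect the intervals $[\hat f_k-\Delta,\hat f_k+\Delta]$ in decreasing order of $\Delta$, and stop just before the intersection becomes empty. When all valid copies succeed, every remaining point has error at most $4\beta'\|f\|_2$.

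For the lower bound, use Section 4 with $w=1$, with $100\beta\sqrt N\le G\le1600\beta\sqrt N$, and with
$$S=\lfloor N/(2R^2m)\rfloor=\widetilde\Theta(N/G^{5/4}).$$
The condition $S\ge L^2R^2$ holds because $N\ge G^2$. Pad with fresh keys. By Lemma 6, with probability at least $0.98$ the target frequency is within $G/10$ of its mean and $\|f\|_2\le22\sqrt N$. The permitted error is then below $G/4$, so a sketch of size $S$ would contradict Proposition 9. □

### 5.3 Every Exponent Above One

Misra–Gries achieves error $\|f\|_1/5$ with a constant number of counters. Raising the exponent by any fixed amount makes the cost polynomial.

**Theorem 12.** *For each $p>1$ there is $c>0$ such that, for all large powers of two $N$, no categorical mergeable sketch of size $S\le N^c$ estimates each fixed frequency to within $\|f\|_p/5$ with probability $2/3$ on all inputs of $N$ items.*

*Proof.* Since $\|f\|_p$ decreases in $p$, assume $p\le2$. Use a perfect merge tree with $N=2^H$ leaves, and put
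$$\gamma=1-1/p,\quad T=\lceil8/\gamma\rceil,\quad a_t=(\gamma/4)^t,\quad c=\gamma a_T/8,$$
$$n=4STH,\quad b_0=\lceil(2/\gamma)\log_2n\rceil,\quad\alpha=N^{-\gamma/2},\quad D_b=2^{\gamma b/4}.$$
For large $N$ we have $2^{b_0}\le N^{a_T/2}$.

Each node of depth $b\ge b_0$ owns $n$ *decoy* keys. The leaves draw their keys independently. A leaf draws the target with probability $\alpha$, and each decoy of its depth-$b$ ancestor with probability $D_b\alpha$. These probabilities sum to $o(1)$, and otherwise the leaf draws a fresh key. All values are equal.

*The target dominates.* A binomial variable with mean $\mu$ has $p$-th moment at most $\mu+\mu^p$. The expected sum of $f_k^p$ over the other keys is therefore at most
$$N+n(\alpha N)^p\sum_{b\ge b_0}2^{-3p\gamma b/4}=o((\alpha N)^p).$$
So the target has frequency at least $\|f\|_p/2$ with probability $1-o(1)$. If the root does not store the target, the target receives the same estimate as an absent key, and the two estimates cannot both be accurate. It suffices to show that every deterministic sketch stores the target at the root with probability $o(1)$.

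*A switching bound.* The *witness* of a key stored at a node $u$ is the set of leaves from which that key is stored along the entire path to $u$. For $t\le T$ and $b_0\le b\le H$, we claim that
$$\mathbb P\big(u\text{ stores the target with a witness of size }t\text{ lying under one depth-}b\text{ node}\big)\le D_b^{-t}. \tag{8}$$

Take an input in this event. The merges on the paths from the witness to $u$ involve at most $2StH\le n/2$ keys. So at least $n/2$ decoys of that depth-$b$ node take part in none of them.

Relabel the witness with one such decoy. By induction up the tree, no equality pattern at or below $u$ changes. The decoy is now stored at $u$ with the same witness, and the probability of the input has been multiplied by $D_b^t$.

The new input and the decoy determine the old input, and each new input has at most $S$ choices of decoy. The probability in (8) is thus at most $(2S/n)D_b^{-t}$, which proves the claim.

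*Large witnesses.* Suppose some node of depth at least $b_0$ stores the target with a witness larger than $T$, and take a deepest such node. Both its children store the target, with witness sizes that are at most $T$ and sum to more than $T$. The children are independent. By (8), this event has probability at most
$$\sum_{b\ge b_0}2^bT^2D_b^{-T}\le T^2\sum_{b\ge b_0}2^{-b}=o(1).$$

*Small witnesses.* Let $P_t$ be the largest probability, over all nodes, of storing the target with a witness of size at most $t$. Taking $b=H$ in (8) gives $P_1\le N^{-a_1}$.

Suppose $P_{t-1}\le N^{-a}$, where $a=a_{t-1}$ and $2\le t\le T$. Let $b=\lceil aH\rceil\ge b_0$. A witness of size $t$ either lies under one depth-$b$ node, or splits into two smaller witnesses at one of the fewer than $2^b$ shallower nodes. Hence
$$P_t\le N^{-a}+D_b^{-2}+2^bN^{-2a}\le3N^{-a}+N^{-\gamma a/2}\le N^{-a_t}.$$

The root stores the target only if some node of depth $b_0$ does. This has probability at most $o(1)+2^{b_0}P_T=o(1)$. □

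## 6 Conclusion

For categorical keys, filtering and mergeability can be combined, at a price that is now known up to logarithmic factors. On inputs where filtering shrinks a streaming sketch by a factor $\rho$, it shrinks a mergeable sketch by $\rho^{1/4}$. In the parameter range of Theorem 4, no such sketch does better.

Our lower bounds do not cover sketches that can order their keys. That case remains open, as do the exact logarithmic factors and the exact exponent in Theorem 12 for $1<p<2$. We have not evaluated Polymer-Sieve experimentally, and its bound improves on KLL-Polymer only when $1/\rho$ exceeds a polylogarithmic factor.
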